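# Patience and Extinction with a Nonconvex Technology: The Case of Irreversible Investment and a Linear Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how optimal paths depend on the discount factor in the one-sector model of Kamihigashi and Roy (2004), in which utility is linear, the technology is increasing but nonconvex, and investment is irreversible. Suppose capital cannot fall below $\rho<1$ times its previous level. We show that raising the discount factor from $\delta$ to $\delta'$ weakly raises the optimal policy for every technology if and only if $\rho(\delta+\delta')\le1$. Beyond this threshold, the effect of patience can be arbitrary. On any compact interval in $(1/2,1)$, and for all $\rho$ close enough to one, the possible sets of discount factors at which some optimal path survives are exactly the $F_\sigma$ sets. For example, there is a technology, smooth away from zero, for which all optimal paths converge to zero precisely when the discount factor in this interval is irrational. For each fixed $\rho>1/2$, a similar result holds for compact subsets of $(1/(2\rho),1)$, with extinction replaced by falling below a positive level.

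*Keywords:* Nonconvex technology; irreversible investment; extinction; comparative dynamics; reswitching; linear utility.

## 1 Introduction

A central message of the one-sector model of optimal growth is that patience favors capital. For a renewable resource, it says that a stock worth conserving at one discount factor is worth conserving at any higher one. This message is usually thought to be independent of convexity. We determine exactly when it survives the combination of nonconvexity and irreversible investment under linear utility, and how badly it can fail.

For S-shaped production functions, Clark (1971) and Majumdar and Mitra (1983) found three successive ranges of discount factors: global extinction, a minimum safe standard of conservation, and global survival. With reversible investment, Amir, Mirman, and Perkins (1991) proved that the optimal policy rises with the discount factor even if the technology is nonconvex. Akao, Kamihigashi, and Nishimura (2011) showed that the critical stock of the Dechert–Nishimura model falls continuously as the discount factor rises. Quah and Strulovici (2013) studied the effect of patience in general stopping and control problems.

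Kamihigashi and Roy (2004), henceforth KR, allowed any strictly increasing, upper semicontinuous production function together with irreversible investment. They gave conditions for extinction that hold under heavy discounting, and conditions for survival that hold under mild discounting. It is natural to try to close the gap between these conditions with a critical discount factor. We show that this cannot be done in general.

Our first result is an exact threshold. If the lower bound on next period's stock has slope at most $\rho$, then raising the discount factor from $\delta$ to $\delta'$ weakly raises the optimal policy whenever $\rho(\delta+\delta')\le1$. If this inequality fails, there is a technology for which the more patient planner ends up with an arbitrarily small fraction of the other planner's capital. The inequality fails at ordinary annual rates of discount and depreciation.

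Our main result describes the possible sets of discount factors at which survival is optimal. Such a set is always a countable union of closed sets. On a compact interval in $(1/2,1)$, and with sufficiently slow linear depreciation, there is no other restriction. The examples are smooth away from zero and satisfy every standing assumption of KR, including those of their turnpike theorem. By the first result, $1/2$ cannot be replaced by a smaller number.

The mechanism is as follows. Under irreversibility, maximal consumption can fall as capital rises, as when only new recruits can be harvested and crowding reduces recruitment. Running the stock down can then yield an immediate gain, followed by losses, followed by gains. Such a project can have several rates of return.

The link between multiple rates of return and reswitching is classical (Samuelson, 1966), and Mas-Colell (1989) showed that steady state comparisons are essentially arbitrary with many goods. Other perverse effects of discounting arise from capital costs of extraction (Farzin, 1984) or from a second stock (Asheim, 2008). Our model has one good and one stock. The possibility of a nonmonotone value function in this model was noted by Kamihigashi and Roy (2003). Our construction borrows from Boldrin and Montrucchio (1986) the idea of choosing values first and deriving primitives from them, here for a whole interval of discount factors at once.

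Sections 2 and 3 present the model and our tools. Section 4 establishes the threshold, and Section 5 characterizes survival.

## 2 The Model

Given $\delta\in(0,1)$ and $x_0\ge0$, the planner maximizes $\sum_{t=0}^\infty\delta^tc_t$ subject to

$$c_t+x_{t+1}=f(x_t),\qquad c_t\ge0,\qquad x_{t+1}\ge r(x_t).\tag{2.1}$$

We maintain the assumptions of KR.

**Assumption 2.1.** $f:\mathbb R_+\to\mathbb R_+$ is strictly increasing and upper semicontinuous, $f(0)=0$, and $f(x)<x$ for all large $x$.

**Assumption 2.2.** $r:\mathbb R_+\to\mathbb R_+$ is nondecreasing and lower semicontinuous. For all $x>0$, $\lim_{y\downarrow x}r(y)<x$ and $r(x)<f(x)$.

We say that $r$ has *slope at most* $\rho\in[0,1]$ if $r(y)-r(x)\le\rho(y-x)$ whenever $x<y$. All our examples use linear depreciation, $r(x)=\rho x$.

A *path* means a capital path. It is feasible if $x_{t+1}\in F(x_t)\equiv[r(x_t),f(x_t)]$ for all $t$. A stock is a *steady state* if the constant path from it is optimal. A path *survives* if $\inf_tx_t>0$. Define

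$$\Sigma(x_0)=\{\delta\in(0,1)\mid\text{some optimal path from }x_0\text{ survives}\}.\tag{2.2}$$

## 3 Useful Properties

### 3.1 Known Results

Let $v_\delta$ be the value function and $K_\delta$ the optimal policy correspondence. Put

$$\gamma_\delta(x)=\delta f(x)-x,\qquad\lambda_\delta(x)=\delta v_\delta(x)-x,\qquad w_\delta(x)=v_\delta(x)-f(x).\tag{3.1}$$

The first two are KR's partial and total gain functions. Note that $\lambda_\delta=\gamma_\delta+\delta w_\delta$. The next lemma collects Lemmas 3.2, 3.4, 3.5, and 3.9 and Propositions 4.2 and 5.1 of KR.

**Lemma 3.1.**

(i) *$w_\delta(x)$ is the maximum of $\sum_{t\ge0}\delta^t\gamma_\delta(x_{t+1})$ over feasible paths from $x$, and the maximizers are the optimal paths.*

(ii) *$w_\delta(x)=\max_{F(x)}\lambda_\delta$, and $K_\delta(x)$ is the set of maximizers. Its least and greatest elements, $\underline K_\delta(x)$ and $\overline K_\delta(x)$, are nondecreasing in $x$.*

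(iii) *If $f$ is differentiable at a steady state $x>0$, then $\delta f'(x)=1$.*

(iv) *Every optimal path converges to zero or consists of steady states from some date on.*

(v) *If $\delta f'>1$ on some interval $(0,\bar x)$, every optimal path from $x_0>0$ survives.*

We call the sum in (i) the *gain* of the path. Iterating $\underline K_\delta$ and $\overline K_\delta$ gives the *lowest* and *highest* optimal paths. By (ii), they are monotone in time, are nondecreasing in the initial stock, and bound every optimal path. By (iv), if $\delta\notin\Sigma(x_0)$, all optimal paths from $x_0$ converge to zero.

### 3.2 The Cost of Excess Capital

The value function need not be increasing, but the harm done by extra capital is limited.

**Lemma 3.2.** *Let $r$ have slope at most $\rho$. Then for $x<y$,*

$$w_\delta(y)-w_\delta(x)\ge-\frac{\rho(y-x)}{1-\delta\rho},\tag{3.2}$$

$$\lambda_\delta(y)-\lambda_\delta(x)\ge\delta[f(y)-f(x)]-\frac{y-x}{1-\delta\rho}.\tag{3.3}$$

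*Proof.* Let $\{x_t\}$ be optimal from $x$. Set $y_0=y$ and $y_{t+1}=\max\{x_{t+1},r(y_t)\}$. By induction, $\{y_t\}$ is feasible and $0\le y_t-x_t\le\rho^t(y-x)$. Since $f$ is increasing, $\gamma_\delta(y_t)\ge\gamma_\delta(x_t)-\rho^t(y-x)$. Summing gives (3.2), and (3.3) follows from $\lambda_\delta=\gamma_\delta+\delta w_\delta$. ∎

## 4 Patience and Accumulation

This section finds the exact range in which patience favors capital for every technology.

**Proposition 4.1.** *Let $r$ have slope at most $\rho$. Suppose $\delta<\delta'$ and*

$$\rho(\delta+\delta')\le1.\tag{4.1}$$

*Then $\underline K_\delta\le\underline K_{\delta'}$ and $\overline K_\delta\le\overline K_{\delta'}$. In particular, $\delta\in\Sigma(x_0)$ implies $\delta'\in\Sigma(x_0)$.*

Condition (4.1) always holds if $\rho\le1/2$ or $\delta'\le1/2$. The next result shows that it cannot be weakened.

**Proposition 4.2.** *Let $r(x)=\rho x$ with $\rho<1$. Suppose $\delta<\delta'$ and $\rho(\delta+\delta')>1$. For each sufficiently small $\xi>0$, there is a production function with the following properties.*

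(i) *At $\delta$, the only optimal path from $1$ is constant.*

(ii) *At $\delta'$, every optimal path from $1$ eventually equals $\xi$, and $\overline K_{\delta'}(1)<1$.*

### 4.1 Proof of Proposition 4.1

Let $\psi_\delta=\lambda_\delta/\delta$, and write $(Mh)(x)=\max_{F(x)}h$. Define

$$H=\psi_{\delta'}-\psi_\delta,\qquad Q=M\psi_{\delta'}-M\psi_\delta.$$

Since $\psi_\delta(x)=f(x)-x/\delta+w_\delta(x)$ and $w_\delta=\delta M\psi_\delta$,

$$H(x)=\frac{\delta'-\delta}{\delta}\left[\frac{x}{\delta'}+w_\delta(x)\right]+\delta'Q(x).\tag{4.2}$$

Condition (4.1) says that $1/\delta'\ge\rho/(1-\delta\rho)$. Hence the bracket is nondecreasing by (3.2).

We show that $H$ is nondecreasing by a lattice argument in the manner of Topkis (1978). Fix a large $\bar x$, so that $f(\bar x)<\bar x$, and let

$$\Omega=\sup\{H(x)-H(y)\mid0\le x\le y\le\bar x\}\in[0,\infty).$$

Take $x\le y\le\bar x$, $x'\in K_{\delta'}(x)$, and $y'\in K_\delta(y)$. If $x'\le y'$, then

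$$Q(x)-Q(y)\le H(x')-H(y')\le\Omega.$$

If $x'>y'$, both points lie in $F(x)\cap F(y)$. Then $M\psi_{\delta'}(x)\le M\psi_{\delta'}(y)$ and $M\psi_\delta(x)\ge M\psi_\delta(y)$, so $Q(x)\le Q(y)$. Thus (4.2) gives $\Omega\le\delta'\Omega$, and $\Omega=0$.

Now suppose $y\in K_\delta(x)$, $y'\in K_{\delta'}(x)$, and $y'<y$. Then

$$0\le\psi_\delta(y)-\psi_\delta(y')\le\psi_{\delta'}(y)-\psi_{\delta'}(y')\le0.$$

Hence $y'\in K_\delta(x)$ and $y\in K_{\delta'}(x)$, which gives both inequalities. The last claim follows by comparing the highest optimal paths. ∎

**Remark 4.1.** If $f-r$ is nondecreasing, the conclusion holds without (4.1). In that case a consumption path feasible from one stock is feasible from any larger stock, so $v_\delta$ is nondecreasing. The proof then applies to

$$\lambda_{\delta'}-\lambda_\delta=(\delta'-\delta)v_\delta+\delta'(M\lambda_{\delta'}-M\lambda_\delta).$$

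This is essentially the argument of Amir, Mirman, and Perkins (1991). It shows that $f-r$ must decrease somewhere in every example in which the conclusion fails.

### 4.2 Proof of Proposition 4.2

Since $\rho(\delta+\delta')>1$, we have $\delta'>1/2$, and we can choose $J>0$ with

$$\delta'(1-\delta'\rho)<\frac{1-\rho}{J}<\delta(1-\delta\rho).\tag{4.3}$$

For small $\xi>0$, let

$$f(x)=2\min\{x/\xi,1\}+\xi x+J\,\mathbf 1_{\{x\ge1\}}+\rho\max\{x-1,0\}.$$

Assumptions 2.1 and 2.2 hold when $\xi<1-\rho$.

Suppose $\underline K_\delta(1)<1$. Then the lowest optimal path from $1$ satisfies $\rho^t\le x_t<1$ for $t\ge1$. On $[0,1)$ we have $\gamma_\delta(x)\le2\delta-(1-\delta\xi)x$. Thus its gain minus that of the constant path is at most

$$\frac1{1-\delta}\left[\frac{(1-\delta\xi)(1-\rho)}{1-\delta\rho}-\delta J\right].$$

This is negative by (4.3), a contradiction. Hence all optimal paths from $1$ stay in $[1,\infty)$. There $\gamma_\delta$ is uniquely maximized at $1$, which proves (i).

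At $\delta'$, consider the feasible path $x_t=\max\{\rho^t,\xi\}$. As $\xi\downarrow0$, its gain minus that of the constant path tends to

$$\frac1{1-\delta'}\left[\frac{1-\rho}{1-\delta'\rho}-\delta'J\right]>0.$$

So $1$ is not a steady state for small $\xi$. By Lemma 3.1(iii), $\xi$ is the only possible positive steady state. Lemma 3.1(iv) and (v) show that every optimal path from $1$ eventually equals $\xi$. Since the highest optimal path is monotone, $\overline K_{\delta'}(1)<1$. ∎

## 5 Survival, Extinction, and Reswitching

We now show that beyond the threshold, almost nothing can be said in general about the effect of patience. We begin with a restriction that always holds. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Proposition 5.1.** *For every $x_0>0$, $\Sigma(x_0)$ is an $F_\sigma$ set.*

*Proof.* The feasible paths from $x_0$ form a compact set in the product topology. The objective is upper semicontinuous in the path, and locally Lipschitz in $\delta$ uniformly over paths. Hence the optimal paths depend on $\delta$ with a closed graph. For each $n$, the set of $\delta\in[1/n,1-1/n]$ admitting an optimal path with $\inf_tx_t\ge1/n$ is therefore closed. The union of these sets is $\Sigma(x_0)$. ∎

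Call $f$ *regular* if it satisfies Assumptions 2.1 and 2.2 and the following two conditions.

- It is continuous on $\mathbb R_+$, and $C^\infty$ with $f'>0$ on $(0,\infty)$.
- The function $f(x)-x$ has a unique maximizer $x^*>0$ and is positive on $(0,x^*]$.

The second condition gives Assumptions 6.1–6.3 of KR, so their turnpike theorem applies to every regular $f$. The following is our main result.

**Proposition 5.2.** *Let $I=[\underline\delta,\bar\delta]\subset(1/2,1)$ with $\underline\delta<\bar\delta$, let $a\in(1,1/\bar\delta)$, and let $\zeta>0$. There is $\rho_0<1$ with the following property. Let $r(x)=\rho x$ with $\rho\in[\rho_0,1)$, and let $\Sigma\subset I$ be any $F_\sigma$ set. Then there is a regular $f$, with $|f(x)/x-a|<\zeta$ on $(0,1]$, such that:*

(i) *if $\delta\in I\setminus\Sigma$, every optimal path from every initial stock converges to zero;*

(ii) *if $\delta\in\Sigma$, some optimal path survives from every $x_0>0$;*

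(iii) *if $\delta\in\operatorname{int}\Sigma$, every optimal path from every $x_0>0$ survives.*

**Corollary 5.1.** *Let $I$ and $r$ be as in Proposition 5.2, and let $x_0>0$. A subset of $I$ equals $\Sigma(x_0)\cap I$ for some production function if and only if it is an $F_\sigma$ set. In particular, there is a regular $f$ such that, for $\delta\in I$, all optimal paths converge to zero if and only if $\delta$ is irrational.*

*Proof.* Combine Propositions 5.1 and 5.2. For the last claim, take $\Sigma=I\cap\mathbb Q$. ∎

At boundary points of $\Sigma$, survival and extinction may both be optimal. By Proposition 4.1, Proposition 5.2 is false for any interval with $\underline\delta<1/2$.

The result also limits the scope of Proposition 5.3 of KR, which gives extinction from small stocks if $\limsup_{x\downarrow0}\delta f'_-(x)<1$. Taking $\Sigma=I$ and $\zeta$ small shows that the marginal product there cannot be replaced by the average product.

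Proposition 5.2 requires slow depreciation, and we do not determine the best $\rho_0$. If extinction is replaced by falling below a positive level, the threshold of Section 4 is exact at each depreciation rate.

**Proposition 5.3.** *Let $r(x)=\rho x$ with $\rho\in(1/2,1)$. Let $I\subset(1/(2\rho),1)$ be a nondegenerate compact interval, and let $D\subset I$ be closed. There are a regular $f$ and $\xi\in(0,1)$ such that, from $x_0=1$:*

(i) *if $\delta\in I\setminus D$, the optimal path is unique and ends at a steady state below $\xi$;*

(ii) *if $\delta\in D$, some optimal path stays in $[\xi,\infty)$;*

(iii) *if $\delta\in\operatorname{int}D$, every optimal path stays in $[\xi,\infty)$.*

In contrast, on $(0,1/(2\rho)]$, Proposition 4.1 shows that if an optimal path stays in $[\xi,\infty)$ at one discount factor, then one does so at every higher one.

Both propositions are proved by one construction. Subsection 5.1 builds technologies in which the planner effectively chooses where to stop on a descending ladder of stocks. Subsection 5.2 makes stopping at certain levels attractive on prescribed sets of discount factors.

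### 5.1 Ladders

Fix $I=[\underline\delta,\bar\delta]\subset(1/2,1)$, $\rho_1\in(1/(2\underline\delta),1)$, and $\bar\sigma\in(1,1/\bar\delta)$. Set

$$\underline\sigma=2\underline\delta\rho_1-1,\qquad\omega=\frac{\underline\sigma(1-\bar\delta)}{40},\qquad\epsilon=\min\left\{\frac\omega3,\frac{1-\bar\delta\bar\sigma}4\right\}.\tag{5.1}$$

Let $r(x)=\rho x$ with $\rho\in[\rho_1,1)$, and define

$$p=\frac{1-\rho}{1+2\omega},\qquad q=1-p,\qquad z_i=q^i,\qquad\Delta_i=z_i-z_{i+1}=pz_i.$$

Then $1/2<\rho<q$ and

$$\rho z_i=z_{i+1}-2\omega\Delta_i.\tag{5.2}$$

A *ladder* has levels $i=0,1,\dots,L$, where $L$ is a positive integer or $\infty$. It consists of numbers $b_i$ and functions

$$G_i(\delta)=\delta b_i-z_i+\Delta_iE_i(\delta),\tag{5.3}$$

each $C^\infty$ near $I$, that satisfy two conditions.

**(L1)** For $i<L$, $\sigma_i\equiv(b_i-b_{i+1})/\Delta_i\ge\underline\sigma$ and $b_{i+1}\ge z_{i-1}$. If $L<\infty$, $b_L=4$. If $L=\infty$, $b_i\to0$.

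**(L2)** On $I$, $|E_i|\le\epsilon$, $|E_i'|\le\epsilon$, and $E_i''>0$.

Put

$$R_i=[z_i-2\epsilon\Delta_i,\ z_i+2\epsilon\Delta_i],\qquad m_i=z_i-\omega\Delta_i,$$

except that $m_L=0$ if $L<\infty$. Let $C_0=[m_0,\infty)$ and $C_i=[m_i,m_{i-1})$ for $i\ge1$. Then $R_i\subset C_i$. Stocks in $C_i$ are said to have *level* $i$.

**Lemma 5.1.** *For every ladder there is a regular $f$ with $f'<1/\bar\delta$ on $(\max R_0,\infty)$ such that, for all $\delta\in I$:*

(a) *on $C_i$, $\gamma_\delta$ has a unique maximizer $s_i(\delta)$, which lies in $R_i$, and the maximum is $G_i(\delta)$;*

(b) *if $i<L$ and $x\in R_i$, then $R_i\cup R_{i+1}\subset F(x)$; if $L<\infty$, then $s_L(\delta)\in F(s_L(\delta))$;*

(c) *along an optimal path, the level rises by at most one per period.*

*Proof.* We first define $f$ on a small arc at each level, by a Legendre transform. For $\delta\in I$, let

$$s_i(\delta)=\delta G_i'(\delta)-G_i(\delta),\qquad f(s_i(\delta))=G_i'(\delta).$$

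By (L2), $s_i(\delta)\in R_i$, $s_i'=\delta G_i''>0$, and $|f-b_i|\le\epsilon\Delta_i$ on the arc. Moreover $f'(s_i(\delta))=1/\delta$ and $\gamma_\delta(s_i(\delta))=G_i(\delta)$. The arc is thus strictly concave, and it continues smoothly a little beyond both ends. Let $T_i$ be its tangent line at the left end, which has slope $1/\underline\delta<2$.

For $i<L$, join arc $i+1$ to arc $i$ smoothly, with $f'>0$, so that

$$f'<1/\bar\delta\ \text{ on }(s_{i+1}(\bar\delta),m_i],\qquad f(m_i)\le b_{i+1}+2\epsilon\Delta_{i+1},\tag{5.4}$$

$$f<T_i\ \text{ on }[m_i,s_i(\underline\delta)).\tag{5.5}$$

This is possible because

$$T_i(m_i)\ge b_i-\epsilon\Delta_i-2(\omega+2\epsilon)\Delta_i>b_{i+1}+2\epsilon\Delta_{i+1}.$$

Indeed, one keeps $f$ nearly flat until just before arc $i$, and then lets it rise steeply to the continuation of that arc.

Set $f(0)=0$. If $L<\infty$, join the origin to arc $L$ with $x<f(x)<T_L(x)$, which is possible since $b_L=4$. To the right of arc $0$, let $f'$ decrease strictly from $1/\bar\delta$ to the limit $\rho$. Keep it above one long enough that $f(x)-x$ attains its overall maximum only on this last piece.

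For $i<L$ and $x\in C_i$, (L1) gives

$$f(x)>b_{i+1}-\epsilon\Delta_{i+1}>z_{i-1}-\omega\Delta_{i-1}>\max R_i.\tag{5.6}$$

It follows that $f(x)>x$ on $(0,\max R_0]$, and that $f$ is regular.

On arc $i$, $\gamma_\delta$ is uniquely maximized at $s_i(\delta)$. On the part of $C_i$ to the right of the arc, it is strictly decreasing. On the part to the left, $f<T_i$ and $\delta\ge\underline\delta$ give $\gamma_\delta(x)<\gamma_\delta(s_i(\underline\delta))$. This proves (a).

By (5.2), $\rho\max R_i\le z_{i+1}-(2\omega-2\epsilon)\Delta_i\le\min R_{i+1}$. Together with (5.6) and $f(x)>x$, this proves (b).

For (c), it suffices to consider $x\in C_i$ with $i+1<L$. Suppose $y\in F(x)$ and $y<m_{i+1}$, and let $s=s_{i+1}(\delta)$. Then $s\in F(x)$ by (5.6). By (5.2), $y\ge\rho m_i\ge z_{i+1}-3\omega\Delta_i$, so $0<s-y\le4\omega\Delta_i$. By (5.4),

$$f(s)-f(y)\ge(\underline\sigma-3\epsilon)\Delta_{i+1}\ge\tfrac25\,\underline\sigma\Delta_i.$$

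Hence (3.3) and (5.1) give

$$\lambda_\delta(s)-\lambda_\delta(y)\ge\frac{\underline\sigma\Delta_i}5-\frac{4\omega\Delta_i}{1-\bar\delta}=\frac{\underline\sigma\Delta_i}{10}>0.$$

Thus $y\notin K_\delta(x)$. ∎

Define

$$\Lambda_i=\sum_{t\ge0}\delta^tG_{\min\{i+t,L\}},\qquad\Theta_i=\Lambda_i-\Lambda_{i+1}.$$

In particular, $\Lambda_{L+1}=\Lambda_L$ and $\Theta_L=0$ if $L<\infty$. We have

$$G_i=\Lambda_i-\delta\Lambda_{i+1},\qquad\frac{G_i}{1-\delta}-\Lambda_i=\frac{\delta\,\Theta_i}{1-\delta}.\tag{5.7}$$

So the sign of $\Theta_i$ tells whether stopping at level $i$ is better than descending. Say that a path *holds* if its levels are bounded by some integer less than $L$.

**Lemma 5.2.** *Let $f$ be as in Lemma 5.1. Let $\delta\in I$ and $x_0\in R_k$ with $k<L$.*

(i) *If $\Theta_i(\delta)<0$ for all $i<L$, the unique optimal path is $x_t=s_{\min\{k+t,L\}}(\delta)$, $t\ge1$.*

(ii) *If $\Theta_j(\delta)\ge0$ for some $j$ with $k<j<L$, some optimal path holds. If $\Theta_j(\delta)>0$, every optimal path holds.*

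*Proof.* Let $i_t$ be the level of $x_t$. By Lemma 5.1(a), the gain of a path is at most $\sum_{t\ge1}\delta^{t-1}G_{i_t}$, with equality exactly when $x_t=s_{i_t}(\delta)$ for all $t\ge1$. By Lemma 5.1(b), a feasible path attains this bound for every sequence of levels with $i_0=k$ and increments in $\{0,1\}$.

In case (i), an optimal path has $i_{t+1}\le i_t+1$ by Lemma 5.1(c). Since $\Lambda_i$ is increasing in $i$, (5.7) gives $G_{i_t}\le\Lambda_{i_t}-\delta\Lambda_{i_{t+1}}$. The gain is therefore at most $\Lambda_{i_1}\le\Lambda_{k+1}$. Equality holds only for the stated path, which attains it.

In case (ii), if the lowest optimal path holds, all optimal paths do. Suppose it does not. Then it is nonincreasing, so its levels have increments in $\{0,1\}$, and optimality forces $x_t=s_{i_t}(\delta)$ for $t\ge1$.

If $i_{t+1}=i_t<L$ for some $t\ge1$, then $x_{t+1}=x_t$. The lowest path would then be constant from date $t$ on, and would hold. Hence from date $1$ it descends one level per period, passing through level $j$. By (5.7), stopping there is at least as good, and so is optimal. If $\Theta_j(\delta)>0$, stopping is strictly better, a contradiction. ∎

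### 5.2 Gates

It remains to control the signs of the $\Theta_i$. Write $\|h\|$ for the maximum of $|h|$, $|h'|$, and $|h''|$ over $I$. Put $\nu=\epsilon(1-\bar\delta)^3/4$. For $\alpha\in I$, define

$$\sigma(\alpha)=\frac{2\alpha q-1}{q\alpha^2},\qquad\theta^0_\alpha(\delta)=-\frac{(1-\delta/\alpha)^2}{1-\delta q}.$$

Then $\underline\sigma\le\sigma(\alpha)<1$, and direct expansion gives

$$\frac{2\delta}{\alpha}-1+\frac{\delta q\,[\delta\sigma(\alpha)-1]}{1-\delta q}=\theta^0_\alpha(\delta).\tag{5.8}$$

The left side compares stopping with descending when a step of slope $2/\alpha$ is followed by steps of slope $\sigma(\alpha)$. It has a double zero at $\delta=\alpha$. The slope $\sigma(\alpha)$ is positive exactly when $\alpha q>1/2$, which is where the threshold of Section 4 enters.

The next lemma spreads the double zero over an arbitrary small closed set. From now on, the constants $\eta$, $c$, and $c_0$ depend only on $I$, $\rho_1$, and $\bar\sigma$.

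**Lemma 5.3.** *There are $\eta>0$ and $c>0$ with the following property. For each $\alpha\in I$ and each closed $D\subset I\cap[\alpha-\eta,\alpha+\eta]$, there is $\theta\in C^\infty(0,1)$ that is positive on $\operatorname{int}D$, zero on $\partial D$, and negative off $D$. On $I$ it satisfies $\theta\le\epsilon$, $\|\theta\|\le c$, and*

$$|\theta-\theta^0_\alpha|\le\frac\nu2,\qquad|(\theta-\theta^0_\alpha)'|\le\frac\nu2,\qquad(\theta-\theta^0_\alpha)''\ge-\frac\nu2.\tag{5.9}$$

*For a sequence of pairs $(\alpha,D)$, these functions can be chosen so that their derivatives of each order are uniformly bounded near $I$.*

*Proof.* Let $\beta$ be a smooth even function that vanishes on $[-\eta,\eta]$ and is positive elsewhere, with $0\le\beta''\le2$ everywhere and $\beta''=2$ outside $[-2\eta,2\eta]$. Then $e(t)=t^2-\beta(t)$ is convex, and $|e|,|e'|\le4\eta$ on $[-1,1]$.

Every open subset of $\mathbb R$ is the positivity set of a nonnegative smooth function with all derivatives bounded. Taking a difference of two such functions gives a smooth $\phi$ with the required sign pattern. For the $n$th pair, scale $\phi$ so that its derivatives of orders $0,\dots,n+2$ are bounded by $\nu/4$.

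With $\kappa(\delta)=1/[\alpha^2(1-\delta q)]$, set

$$\theta(\delta)=\phi(\delta)-\kappa(\delta)\beta(\delta-\alpha).$$

This has the required signs, and $\theta-\theta^0_\alpha=\phi+\kappa\,e(\cdot-\alpha)$. Since $\|\kappa\|$ is bounded independently of $\alpha$ and $q$, and $\kappa e''\ge0$, (5.9) holds for small $\eta$. The other bounds are immediate. ∎

**Lemma 5.4.** *There is $c_0>0$ such that the following holds whenever $N\ge1$ and $N^2\bar\delta^N\le c_0p$. Let $\{b_i\}$ satisfy (L1). Designate some levels as gates, infinitely many if $L=\infty$, and give each gate $i$ a pair $(\alpha_i,D_i)$ as in Lemma 5.3. Suppose $\sigma_i\le\bar\sigma$ at every non-gate $i<L$. Suppose also that for every gate $i$, we have $i+N<L$, none of $i+1,\dots,i+N$ is a gate, and*

$$\sigma_i=2/\alpha_i,\qquad\sigma_{i+1}=\dots=\sigma_{i+N}=\sigma(\alpha_i).\tag{5.10}$$

*Then $\{b_i\}$ can be completed to a ladder such that, on $I$:*

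(i) *$\Theta_i<0$ at every non-gate $i<L$;*

(ii) *at every gate, $\Theta_i$ is positive on $\operatorname{int}D_i$, zero on $\partial D_i$, and negative off $D_i$.*

*Proof.* At non-gates, including level $L$ if it is finite, take $E_i=\chi$, where

$$\chi(\delta)=\nu\,\frac{1-\delta q}{(1-\delta)^2}=\frac{\nu q}{1-\delta}+\frac{\nu p}{(1-\delta)^2}.$$

On $I$, $0<\chi,\chi'\le\epsilon/2$ and $\chi''>0$, so (L2) holds at these levels. At gates, take $\theta_i$ from Lemma 5.3. Define the $\Lambda_i$ by

$$\Lambda_i=\begin{cases}G_i+\delta\Lambda_{i+1}&\text{if }i<L\text{ is not a gate},\\ \Lambda_{i+1}+\Delta_i\theta_i&\text{if }i\text{ is a gate},\end{cases}\tag{5.11}$$

with $\Lambda_L=G_L/(1-\delta)$ if $L<\infty$. If $L=\infty$, use the series obtained by iterating (5.11). At gates, define $G_i=\Lambda_i-\delta\Lambda_{i+1}$.

Subtracting a constant $B$ from all $b_i$ subtracts $\delta B/(1-\delta)$ from all $\Lambda_i$, and leaves all $E_i$ and $\Theta_i$ unchanged. For the estimates we may therefore assume $b_L=0$ if $L<\infty$. Since all slopes are below $4$, we then have $0\le b_i\le4z_i$ in both cases.

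In the expansion of $\Lambda_i$ from (5.11), each term is a power of $\delta$ times a function of norm at most $cz_i$. No two gates are adjacent, so each power occurs at most twice. Enlarging $c$, we obtain

$$\|\Lambda_i\|\le cz_i.\tag{5.12}$$

By the last sentence of Lemma 5.3, the series can be differentiated any number of times near $I$. Since $G_i=\Lambda_i-\delta\Lambda_{i+1}$ at all levels, these $\Lambda_i$ agree with those of Subsection 5.1. Thus $\Theta_i=\Delta_i\theta_i$ at gates, which gives (ii).

We next verify (L2) at a gate $i$. Write $\alpha=\alpha_i$, and let

$$\tilde\Lambda=\sum_{t\ge0}\delta^t\Big\{\delta\big[b_{i+1}+\sigma(\alpha)(z_{i+1+t}-z_{i+1})\big]-z_{i+1+t}+\Delta_{i+1+t}\chi\Big\}.$$

By (5.10), the expressions in braces for $t<N$ are $G_{i+1},\dots,G_{i+N}$. Hence (5.12) gives, after enlarging $c$ again,

$$\|(1-\delta)(\Lambda_{i+1}-\tilde\Lambda)\|\le cN^2\bar\delta^Nz_i\le\frac\nu4\Delta_i,\tag{5.13}$$

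where we choose $c_0=\nu/(4c)$. Summing the geometric series and using $b_{i+1}=b_i-2\Delta_i/\alpha$ and (5.8), we find

$$(1-\delta)\tilde\Lambda=\delta b_i-z_i+\Delta_i\left[\frac{\nu q}{1-\delta}-\theta^0_\alpha\right].$$

Since $G_i=(1-\delta)\Lambda_{i+1}+\Delta_i\theta_i$, it follows that

$$E_i=\frac{\nu q}{1-\delta}+(\theta_i-\theta^0_\alpha)+\frac{(1-\delta)(\Lambda_{i+1}-\tilde\Lambda)}{\Delta_i}.$$

The first term and its derivative are at most $\epsilon/2$, and its second derivative exceeds $\nu$. So (5.9) and (5.13) give (L2).

Finally, at a non-gate $i<L$, (L2) and (5.1) give

$$G_i-G_{i+1}\le(\bar\delta\bar\sigma-1+2\epsilon)\Delta_i\le-2\epsilon\Delta_i.$$

Also $\Theta_i=G_i-G_{i+1}+\delta\Theta_{i+1}$. At the next gate $j$, or at $j=L$, we have $\Theta_j\le\epsilon\Delta_j$. Backward induction from $j$ proves (i). ∎

### 5.3 Proof of Proposition 5.2

Choose $\rho_1$ as in Subsection 5.1 and $\bar\sigma\in(a,1/\bar\delta)$. Cover $I$ by finitely many open intervals of radius $\eta$ with centers in $I$.

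Write $\Sigma=\bigcup_nA_n$ with each $A_n$ closed. Include among the $A_n$ all closed intervals with rational endpoints contained in $\Sigma$, so that $\operatorname{int}\Sigma\subset\bigcup_n\operatorname{int}A_n$. For each center $\alpha$ and each $n$, form the pair

$$\big(\alpha,\ A_n\cap[\alpha-\eta,\alpha+\eta]\big).$$

Let $L=\infty$, $N=\lceil p^{-1/2}\rceil$, and $P=N^2$. Make $0,P,2P,\dots$ the gates, and assign the pairs to them so that each pair occurs infinitely often.

Set $b_{nP}=az_{nP}$ for all $n$. In the block of levels from $nP$ to $(n+1)P-1$, the first $N+1$ slopes are given by (5.10). Give the remaining slopes the common value $a_n$ determined by

$$\sum_{i=nP}^{(n+1)P-1}(\sigma_i-a)\Delta_i=0.$$

As $\rho\uparrow1$, we have $Np\to0$, $q^P\to e^{-1}$, and $N^2\bar\delta^N/p\to0$. The first $N+1$ terms of the sum total $o(1)z_{nP}$, while the remaining $\Delta_i$ total $(1-e^{-1}+o(1))z_{nP}$. Hence

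$$a_n=a+o(1),\qquad b_i/z_i=a+o(1),$$

uniformly in $n$, $i$, and $\Sigma$.

So for all $\rho$ above some $\rho_0<1$ independent of $\Sigma$, (L1) and the hypotheses of Lemma 5.4 hold. Take the resulting ladder and the $f$ of Lemma 5.1. By construction, $f(x)=b_i+O(\Delta_i)$ and $x=z_i+O(\Delta_i)$ on $C_i\cap(0,1]$. Raising $\rho_0$ if necessary gives $|f(x)/x-a|<\zeta$ on $(0,1]$.

If $\delta\in I\setminus\Sigma$, then all $\Theta_i(\delta)$ are negative. By Lemma 5.2(i), the unique optimal path from $\max R_0$ converges to zero. By monotonicity, there is no steady state in $(0,\max R_0]$. There is none above this interval either, since $\delta f'<1$ there. Lemma 3.1(iv) now proves (i).

Let $\delta\in\Sigma$ and $x_0>0$, and choose $k$ with $z_k\le x_0$. Some gate $j>k$ has $\delta\in D_j$, so $\Theta_j(\delta)\ge0$. By Lemma 5.2(ii), an optimal path from $z_k$ survives. Hence so does the highest optimal path from $x_0$, which proves (ii).

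If $\delta\in\operatorname{int}\Sigma$, we can choose $j>k$ with $\delta\in\operatorname{int}D_j$. Then the lowest optimal path from $z_k$ survives. Every optimal path from $x_0$ lies above it, which proves (iii). ∎

### 5.4 Proof of Proposition 5.3

Take $\rho_1=\rho$ and any $\bar\sigma\in(1,1/\bar\delta)$. Choose $N$ with $N^2\bar\delta^N\le c_0p$. Cover $I$ by open intervals of radius $\eta$ with centers $\alpha^0,\dots,\alpha^{n-1}\in I$, and let $L=1+n(N+1)$.

For $0\le j<n$, make level $1+j(N+1)$ a gate with the pair

$$\big(\alpha^j,\ D\cap[\alpha^j-\eta,\alpha^j+\eta]\big).$$

Set $\sigma_0=1$ and $b_L=4$, and let (5.10) determine all other slopes. Since $b_i\ge4$ for all $i$, (L1) holds. Apply Lemmas 5.4 and 5.1, and put $\xi=m_{L-1}$. A path holds exactly when it stays in $[\xi,\infty)$.

If $\delta\in I\setminus D$, then $\Theta_i(\delta)<0$ for all $i<L$. If $\delta\in D$, then $\Theta_i(\delta)\ge0$ at some gate, and the gate can be chosen with $\Theta_i(\delta)>0$ if $\delta\in\operatorname{int}D$. All three claims follow from Lemma 5.2 with $x_0=1\in R_0$. ∎

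## References

Akao, K., T. Kamihigashi, and K. Nishimura, 2011, "Monotonicity and Continuity of the Critical Capital Stock in the Dechert–Nishimura Model," *Journal of Mathematical Economics* 47, 677–682.

Amir, R., L.J. Mirman, and W.R. Perkins, 1991, "One-Sector Nonclassical Optimal Growth: Optimality Conditions and Comparative Dynamics," *International Economic Review* 32, 625–644.

Asheim, G.B., 2008, "Paradoxical Consumption Behavior When Economic Activity Has Environmental Effects," *Journal of Economic Behavior and Organization* 65, 529–546.

Boldrin, M., and L. Montrucchio, 1986, "On the Indeterminacy of Capital Accumulation Paths," *Journal of Economic Theory* 40, 26–39.

Clark, C.W., 1971, "Economically Optimal Policies for the Utilization of Biologically Renewable Resources," *Mathematical Biosciences* 12, 245–260.

Farzin, Y.H., 1984, "The Effect of the Discount Rate on Depletion of Exhaustible Resources," *Journal of Political Economy* 92, 841–851.

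Kamihigashi, T., and S. Roy, 2003, "A Nonsmooth, Nonconvex Model of Optimal Growth," RIEB Discussion Paper 158, Kobe University.

Kamihigashi, T., and S. Roy, 2004, "Dynamic Optimization with a Nonsmooth, Nonconvex Technology: The Case of a Linear Objective Function," RIEB Discussion Paper 161, Kobe University.

Majumdar, M., and T. Mitra, 1983, "Dynamic Optimization with a Non-Convex Technology: The Case of a Linear Objective Function," *Review of Economic Studies* 50, 143–151.

Mas-Colell, A., 1989, "Capital Theory Paradoxes: Anything Goes," in *Joan Robinson and Modern Economic Theory*, ed. by G.R. Feiwel. Macmillan: London.

Quah, J.K.-H., and B. Strulovici, 2013, "Discounting, Values, and Decisions," *Journal of Political Economy* 121, 896–939.

Samuelson, P.A., 1966, "A Summing Up," *Quarterly Journal of Economics* 80, 568–583.

Topkis, D.M., 1978, "Minimizing a Submodular Function on a Lattice," *Operations Research* 26, 305–321.
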